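# Hard factors of sparse 2 × 2 polynomial matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A *matrix form* is a square matrix whose entries are homogeneous polynomials of one degree. It *splits* if it is a product of two matrix forms of positive degree. If a matrix form with a small arithmetic circuit splits, can its factors be chosen to have small circuits? For $1\times1$ matrices, Kaltofen's theorem says yes. We show unconditionally that the answer is no for $2\times2$ matrices. We construct an integer form $f_n$, with $n^{O(1)}$ monomials and of degree $n^{O(1)}$, such that $f_nI_2$ splits over $\mathbb Q$, but both factors in every splitting over $\mathbb C$ need circuits of size $2^{\Omega(n)}$. Deciding whether a sparse $2\times2$ matrix form splits is NEXP-complete over every finite field of odd order, and the problem is NP-hard for dense inputs in 35 variables. These results come from one reduction, which encodes an arbitrary system of equations in unknown polynomials as a splitting problem for $fI_2$. On the positive side, we extend Kaltofen's theorem to every nonsingular splitting $F=GH$, of any width, in which $\det G$, $\det H$ and the submaximal minors of $F$ have no common factor.

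## 1 Introduction

### 1.1 Motivation and an overview

**Factors of polynomial matrices.** Kayal, Nair and Saha [KNS18] factor a $w\times w$ polynomial matrix into linear matrices, as a step towards reconstructing algebraic branching programs (ABPs). They view this as the width-$w$ version of factoring a polynomial into linear forms. For $w=1$, much more is known than how to find linear factors. Kaltofen [Kal89] showed that *every* factor of a low-degree polynomial with a small circuit has a small circuit, and the factors can be found from blackbox access [KT90]. Similar closure theorems hold for VNP [CKS18], ABPs [ST21], and formulas and constant-depth circuits [BKR+25]; see the survey [BDS25].

Linear matrices are always easy to write down, so the size of the factors is not an issue in [KNS18]. It becomes one as soon as we cut a matrix in the middle, as a divide-and-conquer algorithm would. The algorithm of [KNS18] starts by factoring the determinant, and Kaltofen's theorem guarantees that the determinants of the two halves are easy. Are the halves themselves easy? We have not seen this question in the literature.

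**Our contribution.** The halves are easy under a coprimality condition that holds for all pure products in the sense of [KNS18] (Theorem 4). The smallest matrices violating the condition are the scalar matrices $fI_2$, and Kaltofen's theorem already fails for them, exponentially and with $f$ sparse (Theorem 1). No other succinct representation can replace circuits as an efficiently checkable certificate: over a finite field of odd order, the existence of a splitting is NEXP-complete (Theorem 2), and hence is not in NP.

**Comparison with previous work.** Lipton and Stockmeyer [LS78] found hard factors of the easy polynomial $x^{2^n}-1$, but these have exponential degree. Grochow and Pitassi [GP18] observed that certificates of ideal membership can require large constant-free circuits; there the degrees and the number of unknown polynomials are unrestricted. Our lower bound concerns four unknown polynomials of low degree, and allows arbitrary constants.

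Arvind and Joglekar [AJ22] factor matrices over finite fields in polynomial time when the entries are univariate polynomials or noncommutative formulas. For commuting variables, the systems theory literature gives criteria for the existence of a factor with a prescribed determinant (see [LWX19]), but does not address circuit size.

For irreducible $f$, splitting $fI_2$ means writing $f$ as a sum of two products of forms of half its degree. This is a degree-restricted strength decomposition in the sense of [GGIL22], where such decompositions are used for ABP lower bounds. Brand, Kaski and Wang [BKW26] prove NP-hardness for two variants of strength in which the number of summands is not fixed. Here that number is two.

**Our approach.** The reduction has three steps.

*Step 1.* We compress any system of quadratic equations into one congruence in one unknown, modulo two monomials. This is inspired by the universality of three-generated ideals [Bru76]. Storing many polynomials as coefficients of complementary monomials is a device from [McC11].

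*Step 2.* We turn the congruence into the problem of factoring a polynomial $h$ modulo a polynomial $P$ with repeated factors. Such factorizations are far from unique, as is familiar from factoring modulo prime powers [vzGH98].

*Step 3.* We set $f=h+PR$, where $R$ is a fixed form in seven new variables. We show that every $2\times2$ matrix form with determinant $f$ has $P$ as an entry, after a change of bases and after the new variables are set to zero. This is an explicit instance of the principle that a form of high strength behaves like a variable [AH20].

### 1.2 The problems

For a polynomial or polynomial matrix $F$, let $\mathsf L(F)$ be the least size of an arithmetic circuit computing all its entries.

**Definition 1.1** (*Splitting*). A *matrix form* of width $w$ and degree $d$ is a $w\times w$ matrix whose entries are forms of degree $d$ or zero. A *splitting* of a matrix form $F$ is an identity $F=GH$, where $G$ and $H$ are matrix forms of width $w$ and positive degree.

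**Problem 1** (*Size of the factors*). If a nonsingular $F$ splits, does it have a splitting with $\mathsf L(G),\mathsf L(H)\le(wd\,\mathsf L(F))^{O(1)}$?

**Problem 2** (*Existence of a splitting*). Given $F$, decide whether it splits.

**Remark:** Every cut in a product of homogeneous linear matrices is a splitting. Some condition on degrees is needed, since $fI_2=\mathrm{diag}(f,1)\cdot\mathrm{diag}(1,f)$ for every $f$. It is equivalent to ask for arbitrary polynomial matrices of positive degrees with $\deg G+\deg H=d$, because their top homogeneous parts form a splitting.

### 1.3 Our results

Throughout, $\mathbb F$ is a field of characteristic different from 2. A polynomial is given *sparsely* if it is given as a list of monomials with exponents in unary. A family $(f_n)$ of integer forms is *explicit* if this list can be computed in time $n^{O(1)}$. In particular, the degree and the number of monomials of $f_n$ are then $n^{O(1)}$.

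**Theorem 1** (Hard factors).

*(a) Let $\mathbb F$ have characteristic zero, or be algebraically closed. There is an explicit family $(f_n)$ such that $f_nI_2$ splits over $\mathbb F$, and every splitting $f_nI_2=GH$ over any extension of $\mathbb F$ satisfies*
$$\mathsf L(G),\ \mathsf L(H)\ \ge\ 2^{n/2}/n^{O(1)}.$$

*(b) There is an explicit family $(f_n)$ such that, over every $\mathbb F$, the matrix $f_nI_2$ splits, and every splitting satisfies $\mathsf L(G),\mathsf L(H)\ge\mathsf L(\mathrm{Perm}_n)/n^{O(1)}$.*

**Remarks:**

1. *Sums of squares:* Over $\mathbb C$, the form $f_n$ in (a) is a sum of four squares of forms of half its degree, and every such expression is exponentially hard. For two squares this cannot happen, by Kaltofen's theorem.

2. *Nature of the bound:* Part (a) uses the arithmetic of the coefficients of the factors, as in [Str74]. It gives no lower bound for VNP. Over finite fields we have only part (b), which answers Problem 1 negatively if $\mathsf{VP}\ne\mathsf{VNP}$.

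**Theorem 2** (Deciding a splitting). *Consider Problem 2 for matrices $fI_2$ over a fixed field $\mathbb F$.*

*(a) If $\mathbb F$ is finite and $f$ is given sparsely, the problem is NEXP-complete.*

*(b) For every $\mathbb F$, the problem is NP-hard when $f$ has 35 variables and is given by the list of all its coefficients.*

**Remarks:**

1. *Width one:* Over finite fields, irreducibility of a sparsely given polynomial can be tested in randomized polynomial time [vzG85].

2. *Larger widths:* Theorems 1 and 2 carry over to every fixed width $w\ge2$ by padding (Claim 2.4).

Both theorems follow from a universality result. A *quadratic system* $\Sigma$ in $n$ variables $\mathbf x$ and $k$ unknowns consists of $r$ equations
$$\sum_{i,j=0}^k q_{lij}(\mathbf x)\,g_ig_j=0\qquad(1\le l\le r),$$
where $g_0=1$ and the polynomials $q_{lij}=q_{lji}\in\mathbb Z[\mathbf x]$ are given sparsely. A *solution* over $\mathbb F$ is a tuple $g_1,\dots,g_k\in\mathbb F[\mathbf x]$ satisfying them.

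**Theorem 3** (Universality). *There is a polynomial time algorithm that takes $\Sigma$ and a number $D$ in unary, and outputs sparsely an integer form $f$ in $n+k+r+18$ variables. Over every $\mathbb F$, the form $f$ is irreducible and has the following properties.*

*(a) If $\Sigma$ has a solution of degree at most $D$, then $fI_2$ splits.*

*(b) If $G$ is either factor in a splitting of $fI_2$, then $\Sigma$ has a solution with $\mathsf L(g_i)=O(k^4\,\mathsf L(G))$ for all $i$.*

The last theorem shows where hardness can occur.

**Theorem 4** (Closure). *Let $F=GH$ be a splitting of a nonsingular matrix form of width $w$ and degree $d$, in characteristic zero or greater than $wd$. Suppose that no irreducible polynomial divides $\det G$, $\det H$ and all the $(w-1)\times(w-1)$ minors of $F$. Then $\mathsf L(G),\mathsf L(H)\le(wd\,\mathsf L(F))^{O(1)}$.*

**Remarks:**

1. *Scope:* For $w=1$ the empty minor is 1, and the statement is Kaltofen's theorem. The hypothesis also holds whenever $\det F$ is squarefree, as it is for a pure product.

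2. *The examples must be scalar:* Suppose a nonsingular $2\times2$ matrix form $F$ splits. If its entries are coprime, Theorem 4 applies. If they have a common irreducible factor $f$, then $F=(fI_2)(F/f)$ is a splitting with small circuits, unless $F/f$ is constant. So in these characteristics, every width-two counterexample to Problem 1 is an irreducible form times a constant matrix.

### 1.4 The reduction and its analysis

The algorithm of Theorem 3 is Algorithm 1. Its new variables are
$$u_0,\dots,u_k,\quad p_0,\dots,p_r,\quad s,t,\eta,\quad y_1,y_2,y_3,\epsilon,\lambda,\quad x_0,\quad v_1,\dots,v_7 .$$

---

**Algorithm 1** From a quadratic system to a form

1. Set $q_{000}=1$, and $q_{0ij}=0$ for all other $i,j$. Set $m=(k+1)^2+1$. List the polynomials $u_iu_j-\sum_{l=0}^r q_{lij}p_l$, for $0\le i,j\le k$, as $\beta_2,\dots,\beta_m$.

2. Set
$$\beta=\eta s^{m-1}t^{m+1}+\sum_{j=2}^m\beta_js^{m-j}t^{m+j},\qquad c=p_0s^mt^{2m}.$$

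3. Set $\gamma=t^{2m+1}+y_1s^{m+1}$, $\ a=s^{m+1}+y_2\gamma$, $\ \delta=s^m+y_3t^{2m+1}$, and
$$P=\epsilon^2\gamma^3\delta,\qquad h=a^2+\epsilon\gamma a\beta-\epsilon^2\gamma^2\delta c .$$

4. Set $\Lambda=4D+4m+4+\max\deg q_{lij}$. Let $e$ be the least power of two with $e\ge10\Lambda^2$. Let $\sigma$ be the automorphism given by
$$t\mapsto t+\lambda^{\Lambda},\qquad y_2\mapsto y_2+\lambda^{e-(2m+1)\Lambda},$$
fixing the other variables.

5. Using $x_0$, homogenize $\sigma P$ and $\sigma h$ to forms $\hat P$ and $\hat h$ of degrees $e$ and $2e$.

6. Output $f=\hat h+\hat PR$, where $R=v_1v_2^{e-1}+v_3^e+v_4^e+v_5^e+v_6^e+v_7^e$.

---

The polynomials $h$ and $P$ are sums of boundedly many products of boundedly many sparse polynomials. The map $\sigma$ changes only two variables. So the algorithm runs in polynomial time. Lines 1–2, line 3, and lines 4–6 carry out the three steps of the overview. We prove correctness in Section 5, after deriving Theorems 1 and 2 in Sections 3 and 4.

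### 1.5 A few questions

(a) Does Theorem 1(a) hold over finite fields? Does Theorem 3 hold in characteristic two?

(b) Our forms are squares modulo $\epsilon$, so they have easy expressions as sums of two products of *unequal* degrees. Does every easy sum of two products have an easy expression with some choice of degrees?

(c) Does Kaltofen's theorem extend to sums of three squares?

## 2 Preliminaries

### 2.1 Notation

Circuits have addition and multiplication gates of fan-in two, and their leaves are variables or field elements. The size of a circuit is its number of nodes. Angle brackets denote ideals, and $\overline{\mathbb F}$ is the algebraic closure of $\mathbb F$. For $2\times2$ matrices, put
$$\mathcal B(X,Y)=\det(X+Y)-\det X-\det Y=X_{11}Y_{22}+X_{22}Y_{11}-X_{12}Y_{21}-X_{21}Y_{12}.$$
A *change of bases* is a map $X\mapsto A_1XA_2$, with $A_1,A_2$ constant matrices of determinant one. Changes of bases and transposition preserve $\det$ and $\mathcal B$. Changes of bases act transitively on the constant matrices of rank one.

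### 2.2 Algorithmic preliminaries

**Lemma 2.1** ([Kal89]). *If $g$ divides a nonzero polynomial $f$ of degree at most $d$, and the characteristic is zero or greater than $d$, then $\mathsf L(g)\le(d\,\mathsf L(f))^{O(1)}$.*

**Lemma 2.2** ([Str73]). *If $f_1,f_2$ have degree at most $d$ and $f_1/f_2$ is a polynomial, then $\mathsf L(f_1/f_2)\le(d\,\mathsf L(f_1)\mathsf L(f_2))^{O(1)}$. The determinant has circuits of polynomial size.*

Over a small finite field, these results are applied in an extension of logarithmic degree, whose arithmetic is then simulated.

### 2.3 Some useful facts

**Claim 2.1.** *View $f$ as a polynomial in a subset of its variables. The coefficient of a monomial with $N$ monic divisors has complexity $O(N^2\mathsf L(f))$.*

To see this, keep at each gate the coefficients of all $N$ divisors. The next two claims are proved in Appendix A.

**Claim 2.2.** *Let $R$ be as in Algorithm 1.*

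*(a) Over $\overline{\mathbb F}$, we cannot write $R=\phi_1\psi_1+\phi_2\psi_2$ with all four factors zero or forms of positive degree.*

*(b) For every $\kappa\in\overline{\mathbb F}$, the ring $\overline{\mathbb F}[\tau,\mathbf v]/\langle R+\kappa\tau^e\rangle$ is a unique factorization domain.*

**Claim 2.3.** *Suppose that $\zeta\in\mathbb F$ is not a root of any nonzero polynomial of degree less than $2^M$ with coefficients in $\{0,\pm1\}$. If a polynomial $g$ takes the values $\zeta,\zeta^2,\zeta^4,\dots,\zeta^{2^{M-1}}$ at points with $0/1$ coordinates, then $\mathsf L(g)\ge\sqrt M-\log_2M-2$.*

**Claim 2.4.** *Let $f$ be a form of degree $d$ not divisible by $x_0$, and let $F=\mathrm{diag}(fI_2,x_0^dI_{w-2})$. Every splitting of $fI_2$ extends to a splitting of $F$. For every splitting $F=GH$, there is a constant invertible matrix $A$ such that $GA$ and $A^{-1}H$ are block diagonal.*

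*Proof.* To extend a splitting, pad its factors with powers of $x_0$. For the converse, let $\Pi$ project onto the first two coordinates, and put $\Pi'=G^{-1}\Pi G$. Since $G^{-1}=HF^{-1}$,
$$\Pi'=H\Pi G/f,\qquad I-\Pi'=H(I-\Pi)G/x_0^d .$$
The denominators are coprime. So $\Pi'$ is polynomial and homogeneous of degree zero, that is, constant. Write $\Pi'=A\Pi A^{-1}$. Then $GA$ commutes with $\Pi$, and so does $A^{-1}H=(GA)^{-1}F$. $\square$

## 3 Hard factors: Proof of Theorem 1

When writing a quadratic system, we may require an expression to lie in an ideal with given generators, since the multipliers can be added as unknowns. Doubling an equation makes its coefficients symmetric and integral.

### 3.1 Constraints along the edges of a large graph

Let $\Gamma$ be a circuit of NAND gates with two $n$-bit inputs $\mathbf x,\mathbf x'$. Introduce a variable for each gate, and call these variables $\mathbf x''$. In $\mathbb F[\mathbf x,\mathbf x',\mathbf x'']$, put
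$$\mathcal V=\langle x_i^2-x_i\rangle_{i},\qquad\mathcal V'=\langle x_i'^2-x_i'\rangle_{i},\qquad\mathcal D=\langle x_i-x_i'\rangle_{i}.$$
Let $\mathcal E_\Gamma$ be generated by the following polynomials:

- $o^2-o$, for every variable $o$;
- $o-1+o_1o_2$, for every gate $o$ with inputs $o_1,o_2$;
- $o-1$, for the output gate $o$.

The zeros of $\mathcal E_\Gamma$ are the accepting computations of $\Gamma$.

**Observation 3.1.** *If $\psi$ vanishes on the zero set over $\overline{\mathbb F}$ of one of these four ideals, then $\psi$ lies in that ideal. The multipliers can be chosen to have degree at most $\deg\psi$ plus the number of variables.*

*Proof.* For the first three ideals, divide by the generators. For $\mathcal E_\Gamma$, at each Boolean point where $\psi\ne0$, some generator of the second or third kind is nonzero. So $\psi$ agrees on the Boolean cube with a combination of these generators with multilinear multipliers. Divide the difference by the generators of the first kind. $\square$

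### 3.2 The unconditional bound

Identify $\{0,1\}^n$ with $\{0,\dots,N-1\}$, where $N=2^n$. Let $\Gamma$ accept exactly the pairs $(j,j+1)$. Take the following system in unknowns $g,\tilde g,g',\tilde g'$:
$$g\tilde g-1\in\mathcal V,\qquad g'\tilde g'-1\in\mathcal V',\qquad g-g'\in\mathcal D,\qquad g'-g^2\in\mathcal E_\Gamma.\tag{1}$$
Add one boundary condition. In characteristic zero it is $g-2\in\langle x_1,\dots,x_n\rangle$. In characteristic $p>0$ it is $g+1\in\langle x_1-1,\dots,x_n-1\rangle$.

*Every solution is hard.* Fix a solution over any extension of $\mathbb F$. For each $j$, the polynomial $g(j,\mathbf x',\mathbf x'')$ is a unit, so it is a constant $\varphi(j)$. Likewise $g'(\mathbf x,j,\mathbf x'')$ is a constant, and the third condition shows that it equals $\varphi(j)$. The fourth condition gives $\varphi(j+1)=\varphi(j)^2$. Hence $\varphi(j)=\zeta^{2^j}$, where $\zeta=\varphi(0)$.

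We check the hypothesis of Claim 2.3 with $M=N/2$. In characteristic zero, $\zeta=2$ and the hypothesis is clear. In characteristic $p$, the element $\zeta$ has order $2^N$. If its degree over $\mathbb F_p$ is $i$, then $2^N$ divides $p^i-1$. The largest power of two dividing $p^i-1$ is at most $ip^2$. So $i\ge2^N/p^2\ge2^M$ for large $n$. In both cases, $\mathsf L(g)=\Omega(2^{n/2})$.

*There is a solution of low degree.* Take $\zeta=2$, or $\zeta$ of order $2^N$, respectively. Let $g$ and $\tilde g$ be the multilinear polynomials in $\mathbf x$ with values $\zeta^{2^j}$ and $\zeta^{-2^j}$. Let $g',\tilde g'$ be the same polynomials in $\mathbf x'$. The boundary condition holds with multipliers of degree less than $n$. By Observation 3.1, (1) holds with multipliers of degree at most some $D=n^{O(1)}$.

Applying Theorem 3 proves part (a).

### 3.3 The permanent

Take variables $x_{ij}$ and $x_j'$ for $i,j\in[n]$. With $\pi_0=1$, consider the system in unknowns $\pi_i,\mu_j,g$ given by
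$$\pi_i=\pi_{i-1}\sum_jx_{ij}x_j'\quad(i\in[n]),\qquad\pi_n=g\,x_1'\cdots x_n'+\sum_j\mu_jx_j'^2 .$$
The polynomial $\pi_n$ is homogeneous of degree $n$ in $\mathbf x'$, and its coefficient of $x_1'\cdots x_n'$ is $\mathrm{Perm}_n$. So there is a solution of degree at most $2n$, and every solution has $g|_{\mathbf x'=0}=\mathrm{Perm}_n$. Theorem 3 proves part (b). $\square$

## 4 Deciding a splitting: Proof of Theorem 2

We use $0,1,-1$ as three colours. For roots $X,Y$ of $T^3-T$, the value
$$Q(X,Y)=X^2+XY+Y^2-1$$
is zero exactly when $X\ne Y$. Indeed, $(X-Y)Q(X,Y)=0$, while $Q(X,X)\in\{-1,2\}$. The cubic conditions below become quadratic when $g^2$ and $g'^2$ are added as unknowns.

### 4.1 Sparse inputs

The problem is in NEXP, since we can guess all the coefficients of $G$ and $H$ and multiply. For hardness, we use the NEXP-completeness of 3-colourability for graphs on $\{0,1\}^n$ whose edge relation is given by a circuit $\Gamma$ [PY86]. Take the system
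$$g^3-g\in\mathcal V,\qquad g'^3-g'\in\mathcal V',\qquad g-g'\in\mathcal D,\qquad Q(g,g')\in\mathcal E_\Gamma .$$
In any solution, $g(j,\mathbf x',\mathbf x'')$ is a root of $T^3-T$ in a domain, so it is a colour $\varphi(j)$. As before, $g'(\mathbf x,j,\mathbf x'')=\varphi(j)$. The last condition says that $\varphi$ is a proper colouring.

Conversely, interpolating a proper colouring multilinearly gives a solution of polynomially bounded degree, by Observation 3.1. So the form $f$ of Theorem 3 has the property that $fI_2$ splits exactly when the graph is 3-colourable.

### 4.2 Dense inputs

Now take a graph on $[N]$ given by its list of edges. Choose distinct monic irreducible polynomials $\pi_1,\dots,\pi_N$ over the prime field. In characteristic zero take $\pi_i=x-i$. Otherwise take the first $N$ in order of degree, and lift them to $\mathbb Z$ when writing the system. Put
$$Z=\prod_i\pi_i,\qquad Z_i=Z/\pi_i,\qquad E(x,x')=\sum_{(i,j)\text{ an edge}}Z_i(x)Z_j(x').$$
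If $\xi_i,\xi_j$ are roots of $\pi_i,\pi_j$, then $E(\xi_i,\xi_j)\ne0$ exactly when $(i,j)$ is an edge. Take the system
$$g^3-g\in\langle Z(x)\rangle,\qquad g'^3-g'\in\langle Z(x')\rangle,$$
$$g-g'\in\langle x-x'\rangle,\qquad E\cdot Q(g,g')\in\langle Z(x),Z(x')\rangle .$$
As in Section 4.1, any solution gives a proper colouring $i\mapsto g(\xi_i,x')$.

Conversely, given a proper colouring, use Chinese remaindering to choose $g(x)$ congruent to the colour of $i$ modulo each $\pi_i$, and put $g'=g(x')$. Since $Z$ has distinct roots, the four conditions hold, with multipliers of degree $O(\deg Z)$ obtained by division.

The system has two variables, nine unknowns ($g$, $g'$, their squares and five multipliers) and six equations. So $f$ has $2+9+6+18=35$ variables. Its degree is polynomial in $N$, and hence so is the length of its full coefficient list. $\square$

## 5 Universality: Proof of Theorem 3

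We follow the lines of Algorithm 1, working in the rings
$$S_1=\mathbb F[\mathbf x,\mathbf u,\mathbf p],\qquad S_2=S_1[s,t,\eta],\qquad S_3=S_2[y_1,y_2,y_3,\epsilon,\lambda].$$

### 5.1 From a system to one congruence

Let $I=\langle\beta_2,\dots,\beta_m\rangle\subseteq S_1$.

**Lemma 5.1.**

*(a) If $g_1,\dots,g_k$ is a solution of degree at most $D$, then $g=\sum_{i=0}^kg_iu_i$ satisfies $g^2-p_0=\sum_j\mu_j\beta_j$, with $\deg\mu_j\le2D$.*

*(b) Let $g\in S_1$ satisfy $g^2-p_0\in I$. View $g$ as a polynomial in $\mathbf u,\mathbf p$, and let $g_i\in\mathbb F[\mathbf x]$ be the coefficient of $u_i$. Then $g_1,\dots,g_k$ is a solution, up to a common sign.*

*Proof.* For arbitrary $g_0,\dots,g_k\in\mathbb F[\mathbf x]$,
$$\Big(\sum_ig_iu_i\Big)^2-\sum_{i,j}g_ig_j\Big(u_iu_j-\sum_lq_{lij}p_l\Big)=g_0^2p_0+\sum_{l=1}^rp_l\sum_{i,j}q_{lij}g_ig_j .\tag{2}$$
This proves (a).

For (b), give $\mathbf x,\mathbf u,\mathbf p$ the weights $0,1,2$. The generators of $I$ are homogeneous of weight two. The weight-zero part of $g$ therefore has square zero, and so it vanishes. Taking weight-two parts, $(\sum_ig_iu_i)^2-p_0$ is an $\mathbb F[\mathbf x]$-combination of the generators. Hence so is the right side of (2) minus $p_0$.

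Distinct generators contain distinct monomials $u_iu_j$, so a combination free of $\mathbf u$ is zero. Thus $g_0^2=1$, and all the sums $\sum_{i,j}q_{lij}g_ig_j$ with $l\ge1$ vanish. Multiply the tuple by $g_0=\pm1$. $\square$

Let $J=\langle s^{m+1},t^{2m+1}\rangle$. Consider the congruence in one unknown $z$,
$$s^mz^2-\beta z-c\in J.\tag{3}$$

**Lemma 5.2.**

*(a) If $g^2-p_0=\sum_j\mu_j\beta_j$ in $S_1$, then $z=gt^m+\sum_{j=2}^m\mu_js^jt^{m-j}$ satisfies (3).*

*(b) If $z\in S_2$ satisfies (3), and $g\in S_1$ is its coefficient of $s^0t^m\eta^0$, then $g^2-p_0\in I$.*

*Proof.* (a) Work modulo $J$. We have $s^mz^2\equiv g^2s^mt^{2m}$. Every term of $\beta$ is divisible by $t^{m+1}$, so $\beta\cdot gt^m\equiv0$. The first term of $\beta$ also annihilates the other terms of $z$, as they are divisible by $s^2$. The remaining products are
$$\beta_j\mu_i\,s^{m-j+i}\,t^{2m+j-i},$$
and these lie in $J$ unless $i=j$. So the left side of (3) is congruent to $(g^2-\sum_j\mu_j\beta_j-p_0)s^mt^{2m}=0$.

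(b) Work in $(S_1/I)[s,t,\eta]$, where $\beta=\eta s^{m-1}t^{m+1}$. Put $z_0=z|_{s=0}$. The coefficient of $s^{m-1}$ in (3) shows that $t^{2m+1}$ divides $\eta t^{m+1}z_0$. So $t^m$ divides $z_0$. Now set $\eta=0$ in (3) and take the coefficient of $s^mt^{2m}$. This gives $g^2=p_0$ in $S_1/I$. $\square$

### 5.2 From the congruence to factoring modulo $P$

Each of $\gamma,a,\delta$ has degree one in one of the $y_i$, with coprime coefficients. So they are irreducible, and no two of them are proportional. In $S_3$ we have $\langle a,\gamma\rangle=J$ and $\delta\equiv s^m\pmod J$. Hence (3) is equivalent to
$$\delta z^2-\beta z-c\in\langle a,\gamma\rangle .\tag{4}$$

**Lemma 5.3.**

*(a) Suppose that $\delta z^2-\beta z-c=s^{m+1}\nu+\gamma\nu'$. Then $bb'=h+P\theta$, where*
$$b=a+\epsilon\gamma\delta z,\qquad b'=a+\epsilon\gamma(\beta-\delta z)+\epsilon^2\gamma^2\delta\nu,\qquad\theta=y_2\nu-\nu'+\epsilon\delta z\nu .$$

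*(b) Suppose that $bb'=h+P\theta$ in $S_3$, and that neither $b|_{\epsilon=0}$ nor $b'|_{\epsilon=0}$ is constant. After rescaling and possibly exchanging $b$ and $b'$, the coefficient of $\epsilon$ in $b$ is $\gamma\delta z$, for some $z$ satisfying (4).*

*Proof.* (a) Expanding,
$$bb'=a^2+\epsilon\gamma a\beta+\epsilon^2\gamma^2\delta\,(a\nu+\beta z-\delta z^2)+\epsilon^3\gamma^3\delta^2z\nu .$$
By the hypothesis, the bracket equals $-c+\gamma(y_2\nu-\nu')$.

(b) Let $b_i,b_i',\theta_i$ be the coefficients of $\epsilon^i$. We have $b_0b_0'=a^2$ with $a$ irreducible, so we can rescale to make $b_0=b_0'=a$.

Modulo $\gamma$, and also modulo $\delta$, we are in a polynomial ring in $\epsilon$ over a domain in which $a\ne0$. Modulo $\gamma$, the product $bb'$ has degree zero in $\epsilon$, so $\gamma$ divides both $b_1$ and $b_1'$. Modulo $\delta$, the product has degree at most one in $\epsilon$, so $\delta$ divides one of $b_1,b_1'$, say $b_1$. Write $b_1=\gamma\delta z$.

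Comparing coefficients of $\epsilon$ gives $b_1'=\gamma(\beta-\delta z)$. Comparing coefficients of $\epsilon^2$ then gives
$$a(b_2+b_2')=\gamma^2\delta\,(\delta z^2-\beta z-c+\gamma\theta_0).$$
Since $a$ is coprime to $\gamma\delta$, it divides the bracket. This is (4). $\square$

### 5.3 Forcing an entry of the factor

The next lemma lets the determinant alone prescribe the modulus.

**Lemma 5.4.** *Let $\hat h,\hat P\in\mathbb F[\mathbf z]$ be forms of degrees $2e$ and $e$, with $\hat P\ne0$. Let $G(\mathbf z,\mathbf v)$ be a $2\times2$ matrix form of degree $e$ with $\det G=\hat h+\hat PR$. After a change of bases over $\mathbb F$, the $(1,2)$ entry of $G(\mathbf z,0)$ is $\hat P$.*

*Proof.* Let $E_{21}$ be the matrix with a single 1, in position $(2,1)$. Since $\mathcal B(X,-E_{21})=X_{12}$, it suffices to find a rank-one matrix $C$ over $\mathbb F$ with
$$\mathcal B(G(\mathbf z,0),C)=\hat P.\tag{5}$$
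Put $T=G(0,\mathbf v)$. For a point $\xi$ over $\overline{\mathbb F}$ with $\hat P(\xi)\ne0$, put
$$G_\xi=G(\tau\xi,\mathbf v),\qquad R_\xi=R+\tau^e\,\hat h(\xi)/\hat P(\xi).$$
Then $G_\xi|_{\tau=0}=T$ and $\det G_\xi=\hat P(\xi)\tau^eR_\xi$.

Modulo $R_\xi$, the matrix $G_\xi$ is singular. It is nonzero there, because $R_\xi^2$ does not divide its determinant. By Claim 2.2(b), the quotient ring is a graded unique factorization domain. Dividing a nonzero column by the gcd of its entries gives a vector of which both columns are multiples. Lifting to the polynomial ring, we get
$$G_\xi=\phi\psi^{\top}+R_\xi C_\xi .$$
Here $\phi,\psi$ are column vectors of forms whose degrees add up to $e$, and $C_\xi$ is constant. Taking determinants and cancelling $R_\xi$,
$$\mathcal B(\phi\psi^\top,C_\xi)+R_\xi\det C_\xi=\hat P(\xi)\tau^e.\tag{6}$$

In each of two cases, we find a rank-one matrix $C$ that *depends only on the case and not on $\xi$*, with
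$$\mathcal B(G_\xi,C)=\hat P(\xi)\tau^e.\tag{7}$$

**Case a** [$\phi$ and $\psi$ have positive degree]: The first term of (6) is a sum of two products. Setting $\tau=0$ and using Claim 2.2(a) gives $\det C_\xi=0$. By (6), $C_\xi\ne0$, and (7) holds with $C=C_\xi$.

In bases where $C_\xi=E_{21}$, equation (6) reads $-\phi_1\psi_2=\hat P(\xi)\tau^e$. So $\tau$ divides both $\phi_1$ and $\psi_2$. Setting $\tau=0$ gives
$$T=(R+\pi_\xi)\,C_\xi ,$$
where $\pi_\xi=(\phi_2\psi_1)|_{\tau=0}$ is a single product. This identity holds in the original bases as well. By Claim 2.2(a), $R+\pi_\xi\ne0$.

If $\xi'$ is another point in Case a, it follows that $C_{\xi'}=\mu C_\xi$ for a scalar $\mu$, and that $(1-\mu)R=\mu\pi_{\xi'}-\pi_\xi$. Claim 2.2(a) forces $\mu=1$. Note also that $C_\xi$ is proportional to a coefficient of $T$, which is a matrix over $\mathbb F$.

**Case b** [$\phi$ or $\psi$ is constant]: Take $C=T(\mathbf v^*)$, where $\mathbf v^*=(0,0,1,0,0,0,0)$, so that $R(\mathbf v^*)=1$. To check (7), we may transpose and change bases. So assume that $\phi$ is constant and $\phi_2=0$. The second row of $G_\xi$ is then $R_\xi$ times a nonzero constant vector, which we may take to be $(1,0)$. The value of $\det G_\xi$ now gives
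$$G_\xi=\begin{pmatrix}*&-\hat P(\xi)\tau^e\\R_\xi&0\end{pmatrix},\qquad\text{and hence}\qquad C=\begin{pmatrix}*&0\\1&0\end{pmatrix}.$$
So $C$ has rank one and satisfies (7).

One of the two cases occurs for a Zariski dense set of points $\xi$. Setting $\tau=1$ and $\mathbf v=0$ in (7) shows that (5) holds on this set, and therefore identically. In Case b, $C$ is defined over $\mathbb F$. In Case a, it is a scalar multiple of a matrix over $\mathbb F$, and (5) shows that the scalar lies in $\mathbb F$. $\square$

### 5.4 Completing the proof

*Degrees.* Give $t$ weight $\Lambda$, give $y_2$ weight $e-(2m+1)\Lambda$, and give every other variable weight one. The degree of $\sigma\psi$ is at most the largest weight of a monomial of $\psi$.

Call a polynomial *small* if it is free of $y_2$ and has degree at most $\Lambda$. A product of at most six small polynomials has weight at most $6\Lambda^2<e$. The polynomials $\epsilon,\gamma,\delta,\beta,c$ are small. The polynomial $a$ has weight $e$, and $\sigma a$ contains the monomial $\lambda^e$. Therefore
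$$\deg\sigma P<e,\qquad\deg\sigma a=e,\qquad\deg\sigma h=2e .$$
In particular, line 5 of Algorithm 1 is well defined, and $x_0$ does not divide $\hat h$.

*Irreducibility.* Since $h|_{\epsilon=0}=a^2$, none of $\epsilon,\gamma,\delta$ divides $h$. So $\hat h$ and $\hat P$ are coprime. The form $f$ has degree one in $v_1$, with the coprime coefficients $\hat Pv_2^{e-1}$ and $\hat h+\hat P(v_3^e+\dots+v_7^e)$. Hence $f$ is irreducible.

*Part (a).* From a solution of degree at most $D$, Lemmas 5.1(a) and 5.2(a) give a solution $z\in S_2$ of (3), of degree at most $2D+m+1$. The polynomial $\delta z^2-\beta z-c$ is small and lies in $J$. Divide it by $\gamma$ with respect to $t$; this does not raise total degrees. The remainder lies in $J$ and has degree at most $2m$ in $t$, so it is divisible by $s^{m+1}$. Thus
$$\delta z^2-\beta z-c=s^{m+1}\nu+\gamma\nu',$$
with $\nu,\nu'$ small and $\deg_t\nu\le2m$.

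Take $b,b',\theta$ from Lemma 5.3(a). The term $y_2\nu$ has weight at most
$$e-(2m+1)\Lambda+2m\Lambda+\Lambda=e .$$
Every other term of $b,b',\theta$ is $a$ or a product of at most six small polynomials. So $\sigma b,\sigma b',\sigma\theta$ homogenize to forms $\hat b,\hat b',\hat\theta$ of degree $e$. The matrix form
$$G=\begin{pmatrix}\hat b&\hat P\\\hat\theta-R&\hat b'\end{pmatrix}$$
has determinant $f$. Hence $fI_2=G\cdot\mathrm{adj}(G)$ is a splitting.

*Part (b).* The determinant of either factor $G$ divides $f^2$ and has degree strictly between $0$ and $4e$. Since $f$ is irreducible, $G$ has degree $e$, and $\det G=f$ after scaling a row.

Apply Lemma 5.4, set $\mathbf v=0$ and $x_0=1$, and apply $\sigma^{-1}$. The diagonal entries $b,b'$ of the resulting matrix satisfy $bb'=h+P\theta$ for some $\theta\in S_3$. The polynomials $\sigma(b|_{\epsilon=0})$ and $\sigma(b'|_{\epsilon=0})$ have degree at most $e$, and their product $(\sigma a)^2$ has degree $2e$. So neither is constant.

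Lemma 5.3(b) now gives a solution $z$ of (4). Setting $y_1=y_2=y_3=\lambda=0$ turns it into a solution of (3) in $S_2$. Lemmas 5.2(b) and 5.1(b) then give a solution $g_1,\dots,g_k$ of $\Sigma$.

It remains to bound its complexity. At $s=0$ we have $\gamma\delta=y_3t^{4m+2}$. So, up to sign, $g_i$ is the coefficient of
$$\epsilon\,y_3\,t^{5m+2}\,u_i$$
in $b$, viewed as a polynomial over $\mathbb F[\mathbf x]$. This coefficient is the same in $\sigma b$, because $\sigma$ is the identity modulo $\lambda$. Finally, $\sigma b$ is a linear combination of the entries of $G$ at $\mathbf v=0$ and $x_0=1$. Claim 2.1 gives $\mathsf L(g_i)=O(m^2\mathsf L(G))=O(k^4\mathsf L(G))$. $\square$

## 6 Closure: Proof of Theorem 4

Let $k=\deg G$ and $g=\det G$. By Lemmas 2.1 and 2.2, $g$ has a small circuit. We recover $G$ from $F$ and $g$ by linear algebra.

Choose a point $\mathbf a$ with $\det F(\mathbf a)\ne0$, and denote the substitution $\mathbf x\mapsto\mathbf x+\tau\mathbf a$ by a tilde. Put $A=\mathbb F(\mathbf x)[\tau]$. The matrix $\tilde G$ has degree $k$ in $\tau$, and its leading coefficient $G(\mathbf a)$ is constant and invertible.

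**Claim 6.1.** *The module $E=\{\mathbf y\in A^w:\mathrm{adj}(\tilde F)\,\mathbf y\equiv0\bmod\tilde g\}$ equals $\tilde GA^w$.*

*Proof.* The identity $\mathrm{adj}(\tilde F)=\tilde g\,\mathrm{adj}(\tilde H)\,\tilde G^{-1}$ shows that $\tilde GA^w\subseteq E$. We check equality over the localization $O$ of $A$ at each nonzero prime.

The substitution is an automorphism of $\mathbb F[\mathbf x,\tau]$. So by the hypothesis and Gauss's lemma, one of the following holds in $O$.

- $\tilde g$ is a unit. Then both localized modules are $O^w$.
- $\det\tilde H$ is a unit. Then $\mathrm{adj}(\tilde H)$ is invertible, and the identity gives equality.
- Some entry of $\mathrm{adj}(\tilde F)$ is a unit. Its row defines a surjection $O^w\to O/\langle\tilde g\rangle$ that vanishes on $E$. The modules $O/\langle\tilde g\rangle$ and $O^w/\tilde GO^w$ have the same length, by the Smith normal form. So the kernel of the surjection is $\tilde GO^w$, and equality follows. $\square$

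Consider an unknown matrix $Y=G(\mathbf a)\tau^k+\sum_{j<k}Y_j\tau^j$, subject to
$$\mathrm{adj}(\tilde F)\,Y\equiv0\pmod{\tilde g}.$$
This is a linear system over $\mathbb F(\mathbf x)$ in $kw^2$ unknowns, and $\tilde G$ solves it. By Claim 6.1, the columns of the difference of two solutions lie in $\tilde GA^w$. They have degree less than $k$, so they vanish. The solution is therefore unique.

The leading coefficient of $\tilde g$ is constant. Long division thus shows that the coefficients of the system are polynomials in $\mathbf x$, of degree and complexity $(wd\,\mathsf L(F))^{O(1)}$. Apply Cramer's rule to a nonsingular square subsystem. It expresses each entry of $Y_0=G$ as a quotient of two polynomials with the same kind of bounds, and Lemma 2.2 removes the division. The same lemma applies to $H=\mathrm{adj}(G)F/g$. $\square$

## References

[AH20] T. Ananyan and M. Hochster. Small subalgebras of polynomial rings and Stillman's conjecture. *J. Amer. Math. Soc.*, 33, 2020.

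[AJ22] V. Arvind and P. S. Joglekar. Matrix polynomial factorization via Higman linearization. ECCC TR22-042, 2022.

[BDS25] C. S. Bhargav, P. Dwivedi, and N. Saxena. A primer on the closure of algebraic complexity classes under factoring. arXiv:2506.19604, 2025.

[BKR+25] S. Bhattacharjee, M. Kumar, S. Rai, V. Ramanathan, R. Saptharishi, and S. Saraf. Closure under factoring from a result of Furstenberg. Preprint, 2025.

[BKW26] C. Brand, P. Kaski, and J. Wang. Partition rank and algebraic circuit lower bounds. arXiv:2607.02241, 2026.

[Bru76] W. Bruns. "Jede" endliche freie Auflösung ist freie Auflösung eines von drei Elementen erzeugten Ideals. *J. Algebra*, 39, 1976.

[CKS18] C.-N. Chou, M. Kumar, and N. Solomon. Some closure results for polynomial factorization and applications. arXiv:1803.05933, 2018.

[GGIL22] F. Gesmundo, P. Ghosal, C. Ikenmeyer, and V. Lysikov. Degree-restricted strength decompositions and algebraic branching programs. arXiv:2205.02149, 2022.

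[GP18] J. A. Grochow and T. Pitassi. Circuit complexity, proof complexity, and polynomial identity testing. *J. ACM*, 65(6), 2018.

[Kal89] E. Kaltofen. Factorization of polynomials given by straight-line programs. In *Randomness and Computation*, JAI Press, 1989.

[KNS18] N. Kayal, V. Nair, and C. Saha. Average-case linear matrix factorization and reconstruction of low width algebraic branching programs. ECCC TR18-029, Revision 2, 2018.

[KT90] E. Kaltofen and B. M. Trager. Computing with polynomials given by black boxes for their evaluations. *J. Symb. Comput.*, 9(3), 1990.

[Kum17] M. Kumar. A quadratic lower bound for homogeneous algebraic branching programs. In *CCC*, 2017.

[LS78] R. J. Lipton and L. J. Stockmeyer. Evaluation of polynomials with super-preconditioning. *J. Comput. Syst. Sci.*, 16, 1978.

[LWX19] D. Lu, D. Wang, and F. Xiao. Factorizations for a class of multivariate polynomial matrices. arXiv:1905.11872, 2019.

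[Mat86] H. Matsumura. *Commutative Ring Theory*. Cambridge University Press, 1986.

[McC11] J. McCullough. A family of ideals with few generators in low degree and large projective dimension. *Proc. Amer. Math. Soc.*, 139, 2011.

[PY86] C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control*, 71, 1986.

[ST21] A. Sinhababu and T. Thierauf. Factorization of polynomials given by arithmetic branching programs. *Computational Complexity*, 30, 2021.

[Str73] V. Strassen. Vermeidung von Divisionen. *J. Reine Angew. Math.*, 264, 1973.

[Str74] V. Strassen. Polynomials with rational coefficients which are hard to compute. *SIAM J. Comput.*, 3, 1974.

[vzG85] J. von zur Gathen. Irreducibility of multivariate polynomials. *J. Comput. Syst. Sci.*, 31, 1985.

[vzGH98] J. von zur Gathen and S. Hartlieb. Factoring modular polynomials. *J. Symb. Comput.*, 26, 1998.

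## A Proofs of Claims 2.2 and 2.3

*Proof of Claim 2.2.* (a) We use the standard singular locus argument (see [Kum17]). Setting $v_1=v_2=0$ would give such an expression for $R'=v_3^e+\dots+v_7^e$. Four forms of positive degree in five variables have a common nonzero root. All partial derivatives of $R'$ would vanish there. This is impossible, because $e$ is a power of two and so is nonzero in $\mathbb F$.

(b) By the proof of (a), $R'$ is irreducible. Hence so are the forms $R'+\kappa\tau^e$ and $R+\kappa\tau^e$, which restrict to it. So the ring is a Noetherian domain, and $v_2$ is a prime element of it. Inverting $v_2$ lets us eliminate $v_1$, which gives the unique factorization domain $\overline{\mathbb F}[v_2^{\pm1},v_3,\dots,v_7,\tau]$. By Nagata's criterion [Mat86, Theorem 20.2], a Noetherian domain has unique factorization if it does after inverting a prime element. $\square$

*Proof of Claim 2.3.* We follow Strassen's method [Str74]. Take a circuit of size $\ell$ for $g$, and replace its constants by indeterminates. Its outputs at the $M$ given points become polynomials $Q_0,\dots,Q_{M-1}$ in at most $\ell$ indeterminates. Each has degree at most $2^\ell$, and has nonnegative integer coefficients of sum at most $2^{2^\ell}$.

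To each family $\mathcal A$ of subsets of $\{0,\dots,M-1\}$, associate the polynomial
$$\sum_{U\in\mathcal A}\ \prod_{j\in U}Q_j .$$
Its degree is at most $M2^\ell$, and its coefficients are at most $2^{M+M2^\ell}$. There are at most $2^{(M2^{\ell+2})^{\ell+1}}$ such polynomials, while there are $2^{2^M}$ families.

Suppose that $(\ell+1)(\ell+2+\log_2M)<M$. Then two distinct families give the same polynomial. Subtract, and substitute the constants of the circuit. The product indexed by $U$ becomes $\zeta^{\sum_{j\in U}2^j}$, and these exponents are distinct and less than $2^M$. This contradicts the hypothesis on $\zeta$. Hence $(\ell+2+\log_2M)^2\ge M$. $\square$
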